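# Eradication threshold and diffusion-sustained endemic states in a controlled SEIRS reaction-diffusion model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SEIRS reaction-diffusion system of Colli, Gilardi, Marinoschi and Rocca, in which the two transmission rates are controls depending on space and time and each compartment has its own diffusion coefficient. Taking the other rates constant, we ask whether a constant cap on the controls with reproduction number $\mathcal R\le1$ eradicates the disease. The answer is affirmative if the four diffusion coefficients are constant multiples of one function of space, with no restriction on their ratios. The decay is then uniform over all admissible controls, exponential for $\mathcal R<1$, and of the optimal order $1/t$ for $\mathcal R=1$. Without proportionality, no positive cap guarantees eradication. For every $\mathcal R>0$ we construct smooth, time-independent diffusion coefficients of large contrast that support a locally exponentially stable endemic state with an arbitrarily small susceptible fraction. The transmission rates in this example are constant in dimensions two and three; in dimension one they are switched off on a short interval.

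## 1 Introduction

Compartmental models with heterogeneous diffusion were used in [16] to simulate the spread of COVID-19. Motivated by such models, Colli, Gilardi, Marinoschi and Rocca [4] considered the system

$$\partial_t s-\operatorname{div}(\kappa_s\nabla s)=-u_i\,s\,i-u_e\,s\,e+\gamma r \tag{1.1}$$

$$\partial_t e-\operatorname{div}(\kappa_e\nabla e)=u_i\,s\,i+u_e\,s\,e-(\sigma+\phi_e)e \tag{1.2}$$

$$\partial_t i-\operatorname{div}(\kappa_i\nabla i)=\sigma e-\phi_r i \tag{1.3}$$

$$\partial_t r-\operatorname{div}(\kappa_r\nabla r)=\phi_e e+\phi_r i-\gamma r \tag{1.4}$$

in a bounded domain $\Omega\subset\mathbb R^d$, $d\le3$, with the conditions

$$\partial_{\mathbf n}s=\partial_{\mathbf n}e=\partial_{\mathbf n}i=\partial_{\mathbf n}r=0\ \text{ on }\partial\Omega,\qquad (s,e,i,r)(0)=(s_0,e_0,i_0,r_0). \tag{1.5}$$

The unknowns are the densities of susceptible, exposed, infected and recovered individuals. The transmission rates $u_i$ and $u_e$ are the controls, and they range between zero and prescribed upper bounds. The goal in [4] is to bring $e+i$ below a level $\Lambda$ at a time $T$, by minimizing

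$$\mathcal J(u_i,u_e)=\frac12\int_\Omega\big(((e+i)(T)-\Lambda)^+\big)^2+\frac12\int_0^T\!\!\int_\Omega(u_i^2+u_e^2). \tag{1.6}$$

By comparison in (1.2)–(1.3), both terms of (1.6) are smallest when transmission is suppressed completely. This suggests asking how much transmission can be tolerated:

> Which upper bounds on $u_i$ and $u_e$ ensure that *every* admissible control meets the target, for every $\Lambda>0$, once $T$ is large?

The natural candidate is $\mathcal R\le1$, where $\mathcal R$ is the reproduction number computed from the upper bounds and the mean population density. If the four diffusion coefficients coincide, the total density solves a diffusion equation and tends to its mean, so the case $\mathcal R<1$ follows by comparison. A distinctive feature of [4] is that they need not coincide. Individuals may then be infected in one place and become susceptible again in another. Conservation of mass bounds only the mean of $s$, while the infection is driven by the values of $s$ where the infectious individuals are.

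We prove two results, for constant $\gamma$ and constant upper bounds. If the diffusion coefficients are proportional to one function of space, and in particular if they are arbitrary constants, then $\mathcal R\le1$ is the exact condition (Theorem 2.1). If their spatial profiles may differ, the disease can persist for any $\mathcal R>0$, with almost nobody left susceptible (Theorem 2.2). For $d\ge2$ this occurs with constant reaction rates, although each diffusion operator, acting alone, drives every density to a constant.

Let us compare with earlier work. For the two-compartment SIS model with mass action, Deng and Wu [6] obtained threshold dynamics when the rates are constant or the two diffusivities agree. Castellano and Salako [2] found endemic equilibria of that model below the threshold, caused by spatially varying *reaction* rates; see [14] for patch models. Ducasse [7] compared a diffusive SIR model, in which immunity is permanent, with its spatial average. The SEIRS model of [15] has standard incidence, for which the susceptible factor is bounded by one and the above difficulty does not arise. Uniform bounds for systems with measurable diffusion are proved in [8], and the diffusion coefficients of (1.1)–(1.4) are used as controls in [3]. To our knowledge, neither a threshold theorem for (1.1)–(1.5) with unrestricted diffusivities nor a subcritical endemic state produced by diffusion alone has been published.

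The proof of Theorem 2.1 confronts a nonlinear integral inequality with a sign condition on a transfer function. This is the scheme of the multiplier method of absolute stability theory [17, 10], and it is related to the $L^2$ duality estimates surveyed in [13]. The new ingredient is the multiplier itself, which combines the incidence with its past values. Its main property follows from a relative entropy identity of the type introduced in [11]. For Theorem 2.2 we use diffusion that is fast except on thin barriers, a device employed for scalar equations in [9, 1].

Section 2 contains the assumptions and the statements. The two theorems are proved in Sections 3 and 4.

## 2 Statement of the problem and results

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded, connected, smooth open set, and put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $Q_T:=\Omega\times(0,T)$. We write $\|\cdot\|$ and $\|\cdot\|_p$ for the norms of $H$ and $L^p(\Omega)$, and of their powers. The mean value of $v$ over $\Omega$ is $\bar v$, and the conjugate of a complex number $z$ is $z^*$. We assume that

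$$\sigma,\phi_e,\phi_r,\gamma\ \text{ are positive constants},\qquad U_i,U_e\ge0\ \text{ are constants, not both zero}, \tag{2.1}$$

$$s_0,e_0,i_0,r_0\in L^\infty(\Omega)\ \text{ are nonnegative}. \tag{2.2}$$

The set of admissible controls is

$$\mathcal U_{ad}:=\{(u_i,u_e)\in L^\infty(\Omega\times(0,\infty))^2:\ 0\le u_i\le U_i,\ \ 0\le u_e\le U_e\}.$$

Our diffusion coefficients are always measurable and lie between two positive constants. By [4, Thm. 2.1], for every admissible control and every $T>0$, problem (1.1)–(1.5) then has a unique variational solution $y=(s,e,i,r)$ with nonnegative components in $H^1(0,T;V^*)\cap L^2(0,T;V)\cap L^\infty(Q_T)$. The mean total density $\bar n:=\bar s+\bar e+\bar i+\bar r$ is constant in time. We set

$$a:=\sigma+\phi_e,\qquad \mathcal R:=\bar n\Big(\frac{U_e}{a}+\frac{\sigma U_i}{a\phi_r}\Big). \tag{2.3}$$

**Theorem 2.1.** *Assume (2.1)–(2.2) and*

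$$(\kappa_s,\kappa_e,\kappa_i,\kappa_r)=(d_s,d_e,d_i,d_r)\,\kappa, \tag{2.4}$$

*where $d_s,d_e,d_i,d_r$ are positive constants and $\kappa\in L^\infty(\Omega)$ has a positive lower bound.*

*i) If $\mathcal R\le1$, then, for every control in $\mathcal U_{ad}$ and every $t\ge0$,*

$$\|y(t)-(\bar n,0,0,0)\|_\infty\le\frac{K_1}{1+t}\exp\big(-\omega_1(1-\mathcal R)t\big). \tag{2.5}$$

*The positive constants $K_1$ and $\omega_1$ depend only on $\Omega$, the quantities in (2.1) and (2.4), and an upper bound for $\|y(0)\|_\infty$.*

*ii) Let $e_0\not\equiv0$ and $(u_i,u_e)=(U_i,U_e)$. If $\mathcal R>1$, then $\bar e(t)$ does not tend to zero. If $\mathcal R=1$, then the left-hand side of (2.5) is not $o(1/t)$.*

Thus, under (2.4) and $\mathcal R\le1$, the first term of (1.6) vanishes on the whole of $\mathcal U_{ad}$ as soon as $T\ge2K_1/\Lambda$. The next result shows that (2.4) cannot be dropped.

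**Theorem 2.2.** *Assume (2.1), and let $\bar n>0$, $\Lambda>0$ and $\varepsilon\in(0,1)$ be arbitrary. There exist positive functions $\kappa_s$, $\kappa_e=\kappa_i$, $\kappa_r$ in $C^\infty(\overline\Omega)$ and a time-independent control $(u_i,u_e)=\chi\,(U_i,U_e)$ with the following properties.*

*i) If $d\ge2$, then $\chi\equiv1$. If $d=1$, then $\chi=0$ on an interval of length less than $\varepsilon$, and $\chi=1$ elsewhere.*

*ii) Equations (1.1)–(1.4) with no-flux conditions have a stationary solution $y^\sharp=(s^\sharp,e^\sharp,i^\sharp,r^\sharp)$, with bounded positive components and mean total density $\bar n$, such that*

$$\overline{s^\sharp}<\varepsilon\,\bar n\qquad\text{and}\qquad\int_\Omega\big((e^\sharp+i^\sharp-\Lambda)^+\big)^2>\frac1\varepsilon. \tag{2.6}$$

*iii) There are $K_2,\omega_2>0$ such that*

$$\|y(t)-y^\sharp\|_\infty\le K_2\exp(-\omega_2t)\,\|y(0)-y^\sharp\|_\infty\quad\text{for all }t\ge0$$

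*whenever $y(0)$ satisfies (2.2), has mean total density $\bar n$, and is close enough to $y^\sharp$ in $L^\infty(\Omega)^4$.*

**Remark 2.3.** Since the controls are merely measurable, (2.5) also covers feedback policies and any incidence lying between $0$ and $s(U_ii+U_ee)$. In Theorem 2.2, the contrast of the diffusion coefficients is large and depends on the data of the statement. We do not claim that every violation of (2.4) destroys the threshold, and we do not treat the time-dependent $\gamma$ allowed in [4].

We now collect some tools. For $\kappa\in L^\infty(\Omega)$ with $\kappa\ge\kappa_*>0$, let $A$ be the operator $-\operatorname{div}(\kappa\nabla\cdot)$ in $H$ with Neumann conditions. Let $0=\mu_0<\mu_1\le\mu_2\le\dots$ be its eigenvalues and $S(t):=\exp(-tA)$. This semigroup preserves positivity and mean values, and it is a contraction in every $L^p(\Omega)$. The Nash inequality [12], see also [5, Sect. 2.4], yields

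$$\|S(t)\|_{L^1\to L^2}=\|S(t)\|_{L^2\to L^\infty}\le C_\Omega\big(1+(\kappa_*t)^{-d/4}\big), \tag{2.7}$$

where $C_\Omega$ depends only on $\Omega$. The singularity at $t=0$ is integrable since $d\le3$.

Multiplying the unknowns by the bracket in (2.3), and dividing the controls by it, leaves the system unchanged. We therefore assume in the proofs that this bracket equals one. Then

$$\bar n=\mathcal R,\qquad p:=\frac{U_e}a\in[0,1],\qquad\frac{\sigma U_i}{a\phi_r}=1-p,\qquad q:=\frac{\phi_e}a\in(0,1).$$

We also set

$$f:=u_i\,s\,i+u_e\,s\,e,\qquad F:=U_i\,i+U_e\,e,\qquad\text{so that}\quad0\le f\le sF. \tag{2.8}$$

The letter $c$ denotes positive constants that may vary from one occurrence to the next. In Section 3 they have the same dependence as $K_1$.

## 3 The case of proportional diffusion

In this section we assume (2.4), and $A$ is the operator associated with $\kappa$. We fix an admissible control and put

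$$D(t):=\|y(t)-(\mathcal R,0,0,0)\|_\infty .$$

Our plan is to find a weight $w\ge0$ with two properties, which hold after integration in time and up to errors of order $D(0)$. The $w$-average of $s$ is at least one, because of (2.8). It is also at most the ordinary average of $s$, because of the linear part of the system.

### 3.1 Preliminary estimates

The two estimates of this subsection hold for every value of $\mathcal R$.

**First a priori estimate.** We use the energy of [4, Sect. 3.1]. Test the sum of (1.1) and (1.2) by $s+e$, and test (1.1), (1.3), (1.4) by $Ns$, $i$, $r$, respectively. Here $N$ is large enough to absorb the term $(d_s-d_e)\int_\Omega\kappa\nabla s\cdot\nabla(s+e)$. The incidence contributes only $-N\int_\Omega fs\le0$. Hence $E:=\|s+e\|^2+N\|s\|^2+\|i\|^2+\|r\|^2$ satisfies

$$E'+c^{-1}\|\nabla y\|^2\le c\|y\|^2 .$$

The norm $\|y\|_1$ is bounded by conservation of mass, and $\|v\|^2\le\delta\|\nabla v\|^2+c_\delta\|v\|_1^2$ for every $\delta>0$. It follows that $E'+E\le c$, so $\|y(t)\|\le c$ for all $t$.

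Now write the Duhamel formula for (1.1) on $[(t-1)^+,t]$ and discard the term $-f$. By (2.7) we obtain $\|s(t)\|_\infty\le c$. Then $\|f(t)\|\le c$, and the same argument applies to the other equations. Therefore

$$\|y(t)\|_\infty\le c\quad\text{and}\quad0\le f\le c\,(e+i)\qquad\text{for all }t\ge0. \tag{3.1}$$

**Second a priori estimate.** We claim that, for some $\omega>0$ and all $t\ge t_0\ge0$,

$$D(t)\le c\exp(-\omega(t-t_0))\,D(t_0)+c\int_{t_0}^t\exp(-\omega(t-\tau))\,\bar e(\tau)\,d\tau. \tag{3.2}$$

Let $z:=y-(\mathcal R,0,0,0)$. By (3.1), all reaction terms are bounded pointwise by $c|z|$. The Duhamel formula and the Gronwall lemma show that the $L^1$, $L^2$ and $L^\infty$ norms of $z$ grow at most by a factor $c$ on time intervals of length one. Using the Duhamel formula twice more, together with (2.7), we get

$$\|z(t+1)\|_\infty\le c\,\|z(t+\tfrac12)\|\le c\,\|z(t)\|_1 .$$

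It thus suffices to bound $\|z(t)\|_1$ by the right-hand side of (3.2). For the mean values we use

$$\bar i\,'+\phi_r\bar i=\sigma\bar e,\qquad\bar r'+\gamma\bar r=\phi_e\bar e+\phi_r\bar i,\qquad\mathcal R-\bar s=\bar e+\bar i+\bar r. \tag{3.3}$$

For $s-\bar s$ we use the Duhamel formula and the bounds

$$\|S(t)(v-\bar v)\|_1\le c\exp(-\mu_1t)\|v\|_1,\qquad\|\gamma r-f\|_1\le c\,(\bar e+\bar i+\bar r).$$

A convolution of decaying exponentials is bounded by a multiple of a decaying exponential, so (3.2) follows.

### 3.2 An inequality in the frequency domain

We fix

$$\nu:=\frac{4\max\{a,\phi_r\}}{\sigma}\ge4 .$$

For $\operatorname{Re}\lambda\ge0$ and $\mu\ge0$ we define

$$\alpha:=\frac{\lambda+d_e\mu}{a},\qquad\beta:=\frac{\lambda+d_i\mu}{\phi_r},\qquad\eta:=\frac{\lambda+d_r\mu}{\gamma},$$

$$k:=p+\frac{1-p}{1+\beta},\qquad g:=\frac1{1+\eta}\Big(q+\frac{1-q}{1+\beta}\Big),\qquad h:=\frac g{1+\alpha},\qquad W:=\frac{\nu+k}{1+\nu+\alpha}. \tag{3.4}$$

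Let $\mathcal C:=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\}$. Note that $\operatorname{Re}(z_1z_2^*)\ge0$ for $z_1,z_2\in\mathcal C$.

**Lemma 3.1.** *If $\lambda\in\mathcal C$ and $\mu\ge0$, then $1-k$, $1-g$ and $(1-h)W^*$ belong to $\mathcal C$.*

*Proof.* For $z\in\mathcal C$ with imaginary part $z_2$, the number $1/(1+z)$ lies in the closed fourth quadrant, and

$$\Big|\frac1{1+z}\Big|\le\frac1{\sqrt{1+z_2^2}},\qquad\Big|\operatorname{Im}\frac1{1+z}\Big|\le\frac{z_2}{1+z_2^2}\le\frac12 .$$

A product of two numbers in that quadrant has nonpositive imaginary part. Hence $|k|,|g|,|h|\le1$, $k^*\in\mathcal C$ and $\operatorname{Im}g\le0$, which proves the first two assertions.

Put $\alpha_2:=\operatorname{Im}\alpha$, $\beta_2:=\operatorname{Im}\beta$ and $\rho:=\max\{1,\phi_r/a\}$. Then $a\alpha_2=\phi_r\beta_2$ and $\nu(1-q)=4\rho$. Set

$$X:=(1-h)(1+\nu+\alpha)=\alpha+(1-g)+\nu(1-h).$$

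Since $(1-h)W^*=X(\nu+k^*)/|1+\nu+\alpha|^2$, we have to prove that $X(\nu+k^*)\in\mathcal C$.

We first show that $X\in\mathcal C$. Clearly $\operatorname{Re}X\ge0$. Write $h=h_1/(1+\eta)$, where $h_1$ is the product of $1/(1+\alpha)$ and $q+(1-q)/(1+\beta)$. Then $\operatorname{Im}h_1\le0$ and

$$-\operatorname{Re}h_1\le(1-q)\frac{\alpha_2\beta_2}{(1+\alpha_2^2)(1+\beta_2^2)}\le(1-q)\frac{\alpha_2}{2\rho}.$$

The last step uses both $\beta_2/(1+\beta_2^2)\le1/2$ and $\beta_2/(1+\alpha_2^2)\le a/(2\phi_r)$. Consequently,

$$\nu\operatorname{Im}h\le\frac\nu2(-\operatorname{Re}h_1)^+\le\alpha_2,\qquad\text{whence}\quad\operatorname{Im}X=\alpha_2-\operatorname{Im}g-\nu\operatorname{Im}h\ge0 .$$

As $X$ and $\nu+k^*$ both lie in $\mathcal C$, their product has nonnegative imaginary part.

For the real part, let $\theta:=\beta_2/(1+\beta_2^2)$. Then

$$\operatorname{Re}\big(X(\nu+k^*)\big)\ge\nu\operatorname{Re}X-\theta\operatorname{Im}X. \tag{3.5}$$

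From $|h|\le q+(1-q)(1+\beta_2^2)^{-1/2}$ and the inequality $1-t\ge(1-t^2)/2$ we obtain

$$\operatorname{Re}X\ge\nu(1-|h|)\ge\frac{2\rho\,\beta_2^2}{1+\beta_2^2}.$$

Since $\alpha_2\le\rho\beta_2$ and $\rho\ge1$, both $\theta\alpha_2$ and $\theta^2$ are at most $\frac12\operatorname{Re}X$. Moreover, $(\operatorname{Im}z)^2\le2\operatorname{Re}(1-z)$ whenever $|z|\le1$. The Schwarz inequality therefore gives

$$|\operatorname{Im}g|+\nu|\operatorname{Im}h|\le\sqrt{2(1+\nu)\operatorname{Re}X}.$$

Altogether,

$$\theta\operatorname{Im}X\le\Big(\frac12+\sqrt{1+\nu}\Big)\operatorname{Re}X\le\nu\operatorname{Re}X,$$

because $\nu\ge4$. Thus the right-hand side of (3.5) is nonnegative. ∎

### 3.3 The weighted estimates

We may assume that $D(0)>0$, since otherwise the solution is constant. Regarding $f$ as a given source makes (1.1)–(1.4) a linear triangular system. Accordingly, we split $y=y^0+y^1$, where $y^0$ has the given initial data and no source, and $y^1$ has zero initial data and source $f$.

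For a bounded function $v$, let $\mathcal K_ev$ and $\mathcal K_iv$ be the solutions, with zero initial value, of

$$\partial_tz+d_eAz+az=av\qquad\text{and}\qquad\partial_tz+d_iAz+\phi_rz=\phi_rv,$$

respectively. Both operators preserve positivity and do not increase the integral over $Q_T$ of a nonnegative function. They also commute, since they act as convolutions in time on each eigenspace of $A$. Hence

$$F=U_ii^0+U_ee^0+\mathcal K_e\big(pf+(1-p)\mathcal K_if\big).$$

Let $a_0:=\frac12\min\{a,\phi_r\}$. The maximum principle gives $U_ii^0+U_ee^0\le C_0\exp(-a_0t)$ with $C_0=c\,D(0)>0$. We define

$$G:=C_0\exp(-a_0t)+\mathcal K_e\big(pf+(1-p)\mathcal K_if\big).$$

Then $G\ge F$, the function $G$ has a positive lower bound on each $Q_T$, and

$$\partial_tG+d_eAG+aG=aG_0,\qquad G_0:=\Big(1-\frac{a_0}a\Big)C_0\exp(-a_0t)+pf+(1-p)\mathcal K_if\ge0. \tag{3.6}$$

Furthermore,

$$\int_{Q_T}(f-G)\ge-c\,D(0)\qquad\text{for every }T>0. \tag{3.7}$$

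Our weight is $w:=G+\xi$, where $\xi$ solves

$$\partial_t\xi+d_eA\xi+a(1+\nu)\xi=a\nu(f-G),\qquad\xi(0)=0. \tag{3.8}$$

Adding (3.6) and (3.8), we find that

$$\partial_tw+d_eAw+a(1+\nu)w=a(G_0+\nu f),\qquad w(0)=C_0. \tag{3.9}$$

In particular, $0\le w\le c$ by the maximum principle and (3.1).

**Third a priori estimate.** The functions $G$ and $\xi$ are bounded and belong to $H^1(0,T;H)\cap L^2(0,T;V)$, because their initial values are constant and their sources are bounded. Put $\zeta:=\xi/G$. We test (3.8) by $2\zeta$ and (3.6) by $-\zeta^2$, and add. Since

$$2\zeta\,\partial_t\xi-\zeta^2\partial_tG=\partial_t(G\zeta^2),\qquad2\nabla\xi\cdot\nabla\zeta-\nabla G\cdot\nabla(\zeta^2)=2G|\nabla\zeta|^2,$$

we obtain

$$\frac d{dt}\int_\Omega G\zeta^2+2d_e\int_\Omega\kappa G|\nabla\zeta|^2+a\int_\Omega\big((1+2\nu)G+G_0\big)\zeta^2=2a\nu\int_\Omega(f-G)\zeta .$$

As $\zeta(0)=0$, it follows that $\int_{Q_T}(f-G)\zeta\ge0$. On the other hand, $s\ge f/G$ by (2.8), and $w=G(1+\zeta)\ge0$. Therefore $(s-1)w\ge(f-G)(1+\zeta)$, and (3.7) yields

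$$\int_{Q_T}(s-1)w\ge-c\,D(0)\qquad\text{for every }T>0 .$$

For $\epsilon>0$, we multiply by $2\epsilon\exp(-2\epsilon T)$ and integrate with respect to $T$. This gives

$$\int_0^\infty\exp(-2\epsilon t)\int_\Omega(s-1)w\ge-c\,D(0), \tag{3.10}$$

with $c$ independent of $\epsilon$.

**Fourth a priori estimate.** A subscript $j$ now denotes the coefficient along the $j$-th element of a real orthonormal eigenbasis of $A$. We have

$$\int_\Omega(s-1)w=|\Omega|(\bar s-1)\bar w+\int_\Omega\big(s^0-\overline{s^0}\big)w+\sum_{j\ge1}s^1_jw_j. \tag{3.11}$$

The mean-free part of $y^0$ solves a triangular system whose diagonal semigroups decay exponentially in $H$. Since $w$ is bounded, the second term on the right has norm at most $c\,D(0)$ in $L^1(0,\infty)$.

For the last term we take Laplace transforms in time. Let $j\ge1$ and use (3.4) with $\mu=\mu_j$. Equations (1.2)–(1.4) give $\gamma\hat r^1_j=h\hat f_j$. The terms of (3.9) that contain $C_0$ are constant in space and do not affect $w_j$. Hence

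$$\hat s^1_j=-\frac{1-h}{\lambda+d_s\mu_j}\,\hat f_j,\qquad\hat w_j=W\hat f_j .$$

For $\lambda\in\mathcal C$, Lemma 3.1 shows that

$$\operatorname{Re}\big(\hat s^1_j\,\hat w_j^*\big)=-\frac{|\hat f_j|^2}{|\lambda+d_s\mu_j|^2}\operatorname{Re}\big((1-h)W^*(\lambda+d_s\mu_j)^*\big)\le0 .$$

By conjugation, the same holds in the whole right half-plane. The Plancherel theorem on the line $\operatorname{Re}\lambda=\epsilon$ then gives $\int_0^\infty\exp(-2\epsilon t)\,s^1_jw_j\,dt\le0$.

Assume now that $\mathcal R\le1$. By (3.3), we have $1-\bar s\ge\psi:=1-\mathcal R+\bar e\ge0$. Combining (3.10) with (3.11) and letting $\epsilon\searrow0$, we conclude by monotone convergence that

$$\int_0^\infty\psi\,\bar w\,dt\le c\,D(0). \tag{3.12}$$

### 3.4 Conclusion of the proof of Theorem 2.1

**Decay.** Let $\mathcal R\le1$. From $\bar e'+a\bar e=\bar f\ge0$ we get $\psi(t+\tau)\ge\exp(-a\tau)\psi(t)$ for $\tau\ge0$. From (3.9) we get

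$$\bar w(t)\ge a\nu\int_0^t\exp\big(-a(1+\nu)(t-\tau)\big)\bar f(\tau)\,d\tau .$$

The Fubini theorem thus gives $\int_0^\infty\psi\bar w\ge\frac\nu{2+\nu}\int_0^\infty\psi\bar f$. Moreover,

$$\psi\bar f=\frac d{dt}\Big((1-\mathcal R)\bar e+\frac{\bar e^2}2\Big)+a\psi\bar e .$$

Therefore (3.12) implies that $\int_0^\infty\big((1-\mathcal R)\bar e+\bar e^2\big)\le c\,D(0)$. By (3.2) and the Young inequality for convolutions, the same bound holds with $D$ in place of $\bar e$. Thanks to (3.1), the whole argument can be started at any time with the same constants. Hence

$$I(t):=\int_t^\infty\big((1-\mathcal R)D+D^2\big)\le c\,D(t)\qquad\text{for all }t\ge0. \tag{3.13}$$

It follows that $I'\le-\omega_0\big((1-\mathcal R)I+I^2\big)$ for some $\omega_0>0$. Using the quadratic term on $(0,t/2)$ and the linear term on $(t/2,t)$, we obtain

$$I(t)\le\frac2{\omega_0t}\exp\big(-\omega_0(1-\mathcal R)t/2\big). \tag{3.14}$$

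To pass from $I$ to $D$, we consider $M:=\bar e+(U_i/\phi_r)\,\bar i$. Our normalization and (2.8) yield

$$M'=\bar f-\bar F\le\overline{(s-1)F}. \tag{3.15}$$

Since $s-1\le D$, we have $M'\le cD^2$. By (3.13), $\bar e(t)\le M(t)\le c\,D(t_0)$ for $t\ge t_0$, and then $D(t)\le c\,D(t_0)$ by (3.2). Squaring and integrating over $t_0\in(t/2,t)$, we find that $tD(t)^2\le c\,I(t/2)$. Together with (3.14) and (3.1), this proves (2.5).

**Optimality.** Under the assumptions of ii), equality holds in (3.15), and $M(t)\ge\exp(-at)\,\bar e_0>0$.

Let $\mathcal R>1$ and suppose that $\bar e\to0$. Then $D\to0$ by (3.2), so $s\ge1$ for large times. Hence $M$ is eventually nondecreasing, which contradicts $M\le cD\to0$.

If $\mathcal R=1$, then $M'\ge-cDM$. If $D(t)$ were $o(1/t)$, the function $t^{1/2}M(t)$ would be eventually nondecreasing. This again contradicts $M\le cD$. ∎

## 4 Endemic states below the threshold

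We now prove Theorem 2.2. The mechanism is as follows. A barrier keeps the susceptibles of a small region $B_s$ apart from those outside. The infectious individuals are confined to a much smaller region $B_e$ lying across that barrier, where they infect people from both sides. The recovered spread over a region $B_r$ that barely exceeds $B_s$, so almost all of them lose their immunity inside $B_s$. The disease thus pumps the population inward and maintains the high density it needs.

We first analyze the limit of perfect barriers and instantaneous mixing, and then return to smooth coefficients.

### 4.1 A finite-dimensional system

If $d\ge2$, fix $x_0\in\Omega$. If $d=1$, translate $\Omega$ so that its left endpoint is $x_0=0$. For small $\ell>0$, choose $x_1\in\Omega$ with $|x_1-x_0|=\ell$ and set

$$B_s:=\Omega\cap B(x_0,\ell),\qquad B_e:=B(x_1,\ell^2),\qquad B_r:=\Omega\cap B(x_0,\ell+\ell^2).$$

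Then $B_s\cup B_e\subset B_r$. We take $\chi\equiv1$ if $d\ge2$. If $d=1$, we take $\chi=0$ on $(0,\ell-\ell^2)$ and $\chi=1$ elsewhere.

For each of these three sets $B$, we call *cells* of $B$ the connected components of $\Omega\setminus\partial B$. There are two of them, except for $B_e$ in dimension one, which has three. Let $P_B$ be the orthogonal projection of $H$ that replaces a function by its mean on each cell. We put

$$\mathbb P:=\operatorname{diag}(P_{B_s},P_{B_e},P_{B_e},P_{B_r}),\qquad Y:=\mathbb P(H^4).$$

Let $Y_0$ be the subspace of the elements of $Y$ with zero mean total density. We denote by $\Phi(y)$ the vector of the right-hand sides of (1.1)–(1.4) for the control $\chi(U_i,U_e)$. The limit system is $y'=\mathbb P\Phi(y)$ in $Y$.

Let $\Omega_1:=B_s$ and $\Omega_2:=\Omega\setminus\overline{B_s}$, and define

$$\theta_j:=\frac{|B_e\cap\Omega_j|}{|B_e|},\qquad\pi_j:=\frac{|B_r\cap\Omega_j|}{|B_r|},\qquad j=1,2.$$

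For a constant $F^\circ>0$, let $y^\circ\in Y$ have the components

$$s^\circ=\frac{\pi_j}{\theta_j}\ \text{ on }\Omega_j,\qquad e^\circ=\frac{F^\circ}a\mathbf 1_{B_e},\qquad i^\circ=\frac{\sigma F^\circ}{a\phi_r}\mathbf 1_{B_e},\qquad r^\circ=\frac{F^\circ|B_e|}{\gamma|B_r|}\mathbf 1_{B_r}.$$

The corresponding incidence is $F^\circ s^\circ\mathbf 1_{B_e}$. Its mean over $B_e$ is $F^\circ$, and its integral over $\Omega_j$ is $\pi_jF^\circ|B_e|=\int_{\Omega_j}\gamma r^\circ$. Also, $\phi_ee^\circ+\phi_ri^\circ=F^\circ\mathbf 1_{B_e}$. Hence $\mathbb P\Phi(y^\circ)=0$.

As $\ell\searrow0$, we have $\theta_1,\theta_2\to1/2$, $\pi_2\to0$ and $|B_s|\to0$, so that $\overline{s^\circ}\to0$. For small $\ell$ we can therefore choose $F^\circ$ in such a way that $y^\circ$ has mean total density $\bar n$. Then $F^\circ|B_e|$ tends to a positive limit while $|B_e|\to0$, and consequently

$$\int_\Omega\big((e^\circ+i^\circ-\Lambda)^+\big)^2\to\infty .$$

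We fix $\ell<\varepsilon$ so small that $y^\circ$ satisfies both inequalities in (2.6) and

$$\text{the mean }m_O\text{ of }\chi s^\circ\text{ over }O\text{ is less than }1,\quad\text{for every cell }O\ne B_e\text{ of }B_e. \tag{4.1}$$

For $d\ge2$, condition (4.1) follows from $\overline{s^\circ}\to0$. For $d=1$, the two means are $0$ and $2\pi_2$.

**Lemma 4.1.** *The operator $L:=\mathbb P\Phi'(y^\circ)$ maps $Y$ into $Y_0$, and all eigenvalues of its restriction to $Y_0$ have negative real part.*

*Proof.* The first assertion holds because the components of $\Phi$ add up to zero and $\mathbb P$ preserves mean values. Since $Y_0$ has codimension one, it remains to show that the characteristic polynomial of $L$ on $Y$ has a simple zero at the origin and no other zero with $\operatorname{Re}\lambda\ge0$. We use the notation (3.4) with $\mu=0$.

On a cell $O\ne B_e$ of $B_e$, the linearized equations for $e$ and $i$ are

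$$e'=m_O(U_ee+U_ii)-ae,\qquad i'=\sigma e-\phi_ri .$$

An eigenvalue with $\operatorname{Re}\lambda\ge0$ would satisfy $m_Ok=1+\alpha$. This is impossible, by (4.1) and $|k|\le1$. The value of $r$ outside $B_r$ is driven by these variables only, and it decays at the rate $\gamma$. So $L$ is block triangular, and the block of these exterior variables is stable.

In the other block, let $e_1,i_1$ be the values on $B_e$, let $r_1$ be the value on $B_r$, and let $s_j$ be the value on $\Omega_j$. Set

$$F_1:=U_ee_1+U_ii_1,\qquad R_1:=\frac{\gamma|B_r|}{|B_e|}\,r_1,\qquad z_j:=F^\circ\theta_js_j,\qquad\lambda_j:=\frac{F^\circ\theta_j|B_e|}{|\Omega_j|}.$$

The linearized equations read

$$e_1'=f_1-ae_1,\qquad i_1'=\sigma e_1-\phi_ri_1,\qquad R_1'=\gamma(\phi_ee_1+\phi_ri_1-R_1),$$

$$z_j'=\lambda_j\big(\pi_j(R_1-F_1)-z_j\big),\qquad\text{where}\quad f_1=F_1+z_1+z_2 .$$

If $f_1$ is regarded as an input, the system is triangular, with diagonal entries $-a,-\phi_r,-\gamma,-\lambda_1,-\lambda_2$. The transfer functions from $f_1$ to $F_1$, $R_1$ and $z_1+z_2$ are

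$$\frac k{1+\alpha},\qquad h,\qquad m\Big(h-\frac k{1+\alpha}\Big),\qquad\text{with}\quad m:=\sum_{j=1}^2\frac{\pi_j\lambda_j}{\lambda+\lambda_j}.$$

By the determinant formula for rank-one perturbations, the characteristic polynomial of this block is $(\lambda+a)(\lambda+\phi_r)(\lambda+\gamma)(\lambda+\lambda_1)(\lambda+\lambda_2)\,Z(\lambda)$, where

$$Z:=\Big(1-\frac k{1+\alpha}\Big)(1-m)+(1-h)\,m .$$

At $\lambda=0$ we have $k=h=m=1$. Thus $Z(0)=0$ and

$$Z'(0)=-h'(0)=\frac1a+\frac{1-q}{\phi_r}+\frac1\gamma>0 .$$

Now let $\lambda\in\mathcal C\setminus\{0\}$, which suffices by conjugation. Each number $\lambda_j/(\lambda+\lambda_j)$ has positive real part and lies in the disc $|z-\frac12|\le\frac12$. The same is true of their convex combination $m$, so $\operatorname{Re}(1/m)\ge1$. Put $X_1:=\alpha+(1-k)$ and $X_2:=\alpha+(1-g)$. By Lemma 3.1, the numbers $\alpha$, $1-k$ and $1-g$ lie in $\mathcal C$. Hence

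$$\operatorname{Re}\Big(\frac{(1+\alpha)Z}{m}\,X_1^*\Big)=\operatorname{Re}\Big(\frac1m-1\Big)|X_1|^2+\operatorname{Re}(X_2X_1^*)\ge|\alpha|^2>0,$$

and $Z(\lambda)\ne0$. ∎

### 4.2 Diffusion with thin barriers

From now on, the constants $c$ may depend on the objects fixed in Subsection 4.1, but not on the small parameters $\delta$ and $\vartheta$ introduced below.

Let $B$ be one of $B_s,B_e,B_r$, and let $d_B(x)$ be the distance of $x$ from $\Omega\cap\partial B$. For small $\delta>0$ we choose $\kappa_B^\delta\in C^\infty(\overline\Omega)$ such that

$$\delta^{3/2}\le\kappa_B^\delta\le\delta^{-1},\qquad\kappa_B^\delta=\delta^{3/2}\ \text{ where }d_B\le\delta,\qquad\kappa_B^\delta=\delta^{-1}\ \text{ where }d_B\ge2\delta .$$

Let $S_B^\delta(t)$ be the corresponding semigroup, and put $t_\delta:=\delta^{1/4}$.

**Lemma 4.2.** *There is a constant $C_1$ such that, for all small $\delta$,*

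$$\|S_B^\delta(t)v\|_\infty\le C_1\|v\|\qquad\text{for all }v\in H\text{ and }t\ge t_\delta. \tag{4.2}$$

*Moreover, for every $\tau>0$,*

$$\lim_{\delta\searrow0}\ \sup_{t_\delta\le t\le\tau}\|S_B^\delta(t)-P_B\|_{H\to H}=0. \tag{4.3}$$

*Proof.* Let $\mathcal E(v):=\int_\Omega\kappa_B^\delta|\nabla v|^2$. For a cell $O$, put $O_\delta:=\{x\in O:d_B(x)>2\delta\}$, and let $v_O$ be the mean of $v$ over $O_\delta$. The sets $O_\delta$ are uniformly bi-Lipschitz images of $O$, so the Poincaré inequality gives

$$\int_{O_\delta}|v-v_O|^2\le c\,\delta\,\mathcal E(v).$$

Next, we compare the value of $v$ at a point of $O\setminus O_\delta$ with its value at the point obtained by moving a distance $2\delta$ away from $\partial B$ along the normal. This yields

$$\int_{O\setminus O_\delta}|v-v_O|^2\le c\int_{O_\delta}|v-v_O|^2+c\,\delta^2\int_O|\nabla v|^2\le c\,\delta^{1/2}\mathcal E(v).$$

Therefore

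$$\|v-P_Bv\|^2\le c\,\delta^{1/2}\mathcal E(v)\qquad\text{for all }v\in V. \tag{4.4}$$

Let $N$ be the number of cells, and let $\mu_0^\delta\le\mu_1^\delta\le\dots$ be the eigenvalues associated with $\mathcal E$. By (4.4) and the min-max principle, $\mu_N^\delta\ge\delta^{-1/2}/c$. The $N$ functions $\mathbf 1_O\min\{1,d_B/\delta\}$ live on disjoint cells, have norms bounded away from zero, and have energy at most $c\,\delta^{1/2}$. Hence $\mu_{N-1}^\delta\le c\,\delta^{1/2}$.

Let $\Pi$ be the orthogonal projection onto the first $N$ eigenfunctions. By (4.4), $\|v-P_Bv\|^2\le c\,\delta\|v\|^2$ on the range of $\Pi$. Since $\Pi$ and $P_B$ have the same rank, $\|\Pi-P_B\|_{H\to H}\to0$. In addition, $\|S_B^\delta(t)\Pi-\Pi\|_{H\to H}\le c\,t\,\delta^{1/2}$. For $t\ge t_\delta$, estimate (2.7) gives

$$\|S_B^\delta(t)(\mathrm{Id}-\Pi)\|_{L^2\to L^\infty}\le c\,(\delta^{3/2}t_\delta)^{-d/4}\exp(-\mu_N^\delta t_\delta/2)\to0. \tag{4.5}$$

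These facts prove (4.3).

Finally, let $v$ be in the range of $P_B$, and put $\varphi:=S_B^\delta(1)\Pi v$. For small $\delta$ we have $\|\varphi\|\ge\|v\|/2$, so every element of the range of $\Pi$ is of this form. By (4.5) and the contractivity in $L^\infty(\Omega)$,

$$\|\varphi\|_\infty\le\|v\|_\infty+\|v\|\le c\|v\|\le c\|\varphi\| .$$

This bound on the range of $\Pi$, combined with (4.5), proves (4.2). ∎

### 4.3 Conclusion of the proof of Theorem 2.2

We choose $\kappa_s:=\kappa_{B_s}^\delta$, $\kappa_e=\kappa_i:=\kappa_{B_e}^\delta$ and $\kappa_r:=\kappa_{B_r}^\delta$, and we denote by $\mathbb S(t)$ the resulting diagonal semigroup in $H^4$. By Lemma 4.1, we can fix $\tau\ge1$ such that $\|\exp(\tau L)z\|\le\frac14\|z\|$ for all $z\in Y_0$. We put

$$M_0:=\|y^\circ\|_\infty+C_1(\|y^\circ\|+1)+2 .$$

For $\vartheta\in(0,1)$, let $\mathcal B$ be the set of nonnegative $y\in H^4$ with mean total density $\bar n$ such that $\|y\|_\infty\le M_0$ and $\|y-y^\circ\|\le\vartheta$. It is closed in $H^4$ and contains $y^\circ$. We show that the map $\Psi:y(0)\mapsto y(\tau)$ is a contraction of $\mathcal B$, provided that first $\vartheta$ and then $\delta$ are taken small. The symbol $o(1)$ denotes quantities that vanish as $\delta\searrow0$, uniformly on $\mathcal B$ and on $[0,\tau]$.

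**Uniform bounds.** For the moment, truncate each argument of $\Phi$ at $\pm(M_0+1)$, so that $\Phi$ is bounded and globally Lipschitz. For $y(0)\in\mathcal B$, the Duhamel formula gives

$$y(t)-y^\circ=\mathbb S(t)(y(0)-y^\circ)+\int_0^t\mathbb S(t-t')\big(\Phi(y(t'))-\Phi(y^\circ)\big)dt'+\big(\mathbb S(t)y^\circ-y^\circ\big)+\int_0^t\mathbb S(t')\Phi(y^\circ)\,dt' .$$

The norm of the third term is nondecreasing in $t$ by the spectral theorem, and it is $o(1)$ at $t=\tau$ by (4.3). The fourth term is $o(1)$ by (4.3), because $\mathbb P\Phi(y^\circ)=0$. The Gronwall lemma yields

$$\|y(t)-y^\circ\|\le c\,\|y(0)-y^\circ\|+o(1)\qquad\text{for }0\le t\le\tau. \tag{4.6}$$

The right-hand side is at most one for small $\vartheta$ and $\delta$. Applying the Duhamel formula on $[(t-t_\delta)^+,t]$ and using (4.2), we then obtain

$$\|y(t)\|_\infty\le\|y(0)\|_\infty+c\,t_\delta\ \ \text{ for }t\le t_\delta,\qquad\|y(t)\|_\infty\le M_0-1\ \ \text{ for }t_\delta\le t\le\tau. \tag{4.7}$$

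Thus the truncation is never active. Since bounded solutions are unique, $y$ is the nonnegative solution to (1.1)–(1.5).

**Contraction.** Let $z$ be the difference of two solutions $y,\tilde y$ starting in $\mathcal B$. By the Gronwall lemma, $\|z(t)\|\le c\|z(0)\|$ on $[0,\tau]$. The map $\Phi$ is quadratic, and $\mathbb P$ is bounded from $L^1(\Omega)^4$ to $H^4$. Hence the Schwarz inequality and (4.6) give

$$\big\|\mathbb P\big(\Phi(y)-\Phi(\tilde y)-\Phi'(y^\circ)z\big)\big\|\le c\big(\|y-y^\circ\|+\|\tilde y-y^\circ\|\big)\|z\|\le(c\vartheta+o(1))\|z(0)\| .$$

In the Duhamel formula for $z$, we replace $\mathbb S$ by $\mathbb P$ by means of (4.3). The part of the integral where $t-t'<t_\delta$ contributes at most $c\,t_\delta\|z(0)\|$. For $t_\delta\le t\le\tau$, we obtain

$$\Big\|z(t)-\mathbb Pz(0)-\int_0^t\mathbb P\Phi'(y^\circ)z(t')\,dt'\Big\|\le(c\vartheta+o(1))\|z(0)\| .$$

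The function $\exp(tL)\mathbb Pz(0)$ solves the same integral equation without error. We subtract, bound the integral over $(0,t_\delta)$ by $c\,t_\delta\|z(0)\|$, and apply the Gronwall lemma. Since $\mathbb Pz(0)\in Y_0$, we find that

$$\|z(\tau)\|\le\Big(\frac14+c\vartheta+o(1)\Big)\|z(0)\|\le\frac12\|z(0)\|,$$

once $\vartheta$ is fixed small enough and $\delta$ is small.

By (4.6), $\|\Psi(y^\circ)-y^\circ\|=o(1)$. Therefore $\|\Psi(y)-y^\circ\|\le\vartheta/2+o(1)\le\vartheta$ on $\mathcal B$. Together with (4.7), positivity and conservation of mass, this shows that $\Psi(\mathcal B)\subset\mathcal B$.

**The stationary solution.** The map $\Psi$ has a unique fixed point $y^\sharp\in\mathcal B$, and

$$\|y^\sharp-y^\circ\|\le2\|\Psi(y^\circ)-y^\circ\|=o(1),\qquad\|y^\sharp\|_\infty\le M_0-1. \tag{4.8}$$

The solution starting at $y^\sharp$ is $\tau$-periodic. By (4.6)–(4.8), all of its values lie in $\mathcal B$ when $\delta$ is small. As the system is autonomous, they are all fixed points of $\Psi$, and so the solution is stationary.

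The inequalities (2.6) hold for $y^\circ$ and define an open subset of $H^4$. By (4.8), they hold for $y^\sharp$ when $\delta$ is small, and we now fix such a $\delta$. In particular, $e^\sharp\not\equiv0$. The strong maximum principle, applied in turn to (1.2), (1.3), (1.4) and (1.1), shows that all components of $y^\sharp$ are positive. This proves i) and ii).

By (4.8), the set $\mathcal B$ contains all nonnegative data with mean total density $\bar n$ that are close enough to $y^\sharp$ in $L^\infty(\Omega)^4$. For such data the solution stays bounded by $M_0+1$, and iterating the contraction gives

$$\|y(t)-y^\sharp\|\le c\,2^{-t/\tau}\|y(0)-y^\sharp\| .$$

Finally, the Duhamel formula and (2.7) give $\|y(t+1)-y^\sharp\|_\infty\le c_\delta\|y(t)-y^\sharp\|$ for $t\ge0$, while $\|y(t)-y^\sharp\|_\infty\le c\|y(0)-y^\sharp\|_\infty$ for $t\le1$. This proves iii). ∎
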